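# Lower Complexity Bounds for the Nonconvex Phase of a Low-Rank Augmented Lagrangian Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the nonconvex phase of HALLaR, the method of Monteiro, Sujanani and Cifuentes for semidefinite programs (SDPs) with bounded trace. That phase computes a $\rho$-stationary point, no worse than its starting point, of a quartic polynomial over the unit ball in $O(\rho^{-2})$ iterations. Two lower bounds are proved for normalized data. First, with fixed parameters, the solver used by HALLaR needs $\Omega(\rho^{-2}/\log^3(1/\rho))$ iterations on an explicit SDP of order $O(\log(1/\rho))$. Second, for every fixed factorization rank and in sufficiently high dimension, every deterministic method using HALLaR's operator interface needs $\rho^{-5/3}$ calls, up to logarithmic factors. In the hard instances the trace bound is inactive, with a margin, on the initial sublevel set. A known method solves all such instances with $O(\rho^{-5/3}\log(1/\rho))$ calls, so $5/3$ is the optimal deterministic exponent for them.

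## 1 Introduction

Low-rank methods solve large SDPs by writing the matrix variable as $UU^T$ [2]. HALLaR [1] is an augmented Lagrangian (AL) method of this kind for
$$\min\{C\bullet X:\ \mathcal AX=b,\ \operatorname{tr}X\le1,\ X\succeq0\}.$$
It solves each AL subproblem by alternating Frank-Wolfe steps with a nonconvex phase. In that phase, a solver called ADAP-AIPP finds a $\rho$-stationary point of
$$\min_{U\in\mathbb R^{n\times s},\ \|U\|_F\le1}\ C\bullet UU^T+p^T(\mathcal A(UU^T)-b)+\frac\beta2\|\mathcal A(UU^T)-b\|^2.\tag{1}$$

**The nonconvex phase.** The $O(\rho^{-2})$ bound of [1, Proposition 2.4] uses only that the objective of (1) has a Lipschitz gradient. Problem (1) has much more structure. Its objective is a quartic polynomial, it is convex in $UU^T$, and its feasible set is the unit ball. This paper asks how much this structure can improve the bound.

**Outline of the results.** Theorem 2.2 shows that the exponent $2$ cannot be improved for ADAP-AIPP with fixed parameters. Theorem 3.1 shows that, for fixed $s$, no deterministic replacement for ADAP-AIPP has a dimension-free exponent below $5/3$. This exponent is attained when the initial sublevel set stays away from the boundary of the ball. Thus, for deterministic methods, the special quartics in (1) are as hard, up to logarithmic factors, as general functions with Lipschitz first and third derivatives on an unbounded domain. These results concern the cost of solving (1), not the cost of solving the SDP by other means.

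**Related works.** For functions on $\mathbb R^d$ with Lipschitz first and third derivatives, Carmon, Duchi, Hinder and Sidford proved an $O(\rho^{-5/3}\log(1/\rho))$ upper bound [3] and an $\Omega(\rho^{-8/5})$ deterministic lower bound [4]. Zhou [5] raised the latter to $\Omega(\rho^{-5/3})$, and randomized versions appear in [6, 7]. These are the closest earlier results.

They do not apply to (1). The hard function of [5] is a chain of about $\rho^{-4/3}$ links, each of which must move a distance of about $\rho^{1/3}$. Only about $\rho^{-2/3}$ such links fit in the unit ball, which yields a bound of order $\rho^{-1}$. The main new ingredient here is a polynomial that erases each portion of the chain after use while keeping the decrease it produced. This polynomial is then converted to the form (1) with only a polylogarithmic loss.

Several ideas are borrowed. The bistable chain comes from [4], and blocks that are entered at one end and read through a suffix average come from [5]. The degree reduction uses the exact AL of Di Pillo and Grippo [8], and the adversarial rotations follow [9, 10]. The example in Section 2 is a complex variant of Nesterov's Chebyshev-Rosenbrock function, whose long descent paths were studied by Jarre [11].

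Tightness of $\rho^{-2}$ for steepest descent on nonpolynomial functions is shown in [12]. Landscape results such as [13] ask whether critical points are optimal, and [14] studies the computational rather than the oracle complexity of critical points of polynomials.

**Structure of the paper.** Section 2 defines the problem class and treats ADAP-AIPP. Section 3 states and proves the main result, Theorem 3.1. Appendix A constructs the polynomial on which it relies.

### 1.1 Basic Definitions and Notations

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\mathcal A\|$ is the operator norm from the Frobenius to the Euclidean norm. The unit Frobenius ball of $\mathbb R^{n\times s}$ is $\mathbb B$, and its normal cone at $U$ is $N_{\mathbb B}(U)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 A Lower Bound for ADAP-AIPP

The first subsection specifies the problem, the second states the lower bound, and the third proves it.

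### 2.1 Problem Class and Solution Type

After expanding the square, dropping a constant and rescaling, the objective of (1) takes the form
$$f(U)=C\bullet UU^T+\tfrac12\|\mathcal A(UU^T)\|^2,\qquad\|C\|_2\le1,\quad\|\mathcal A\|\le1.\tag{2}$$
Conversely, (2) is the objective of (1) with $b=0$, $p=0$ and $\beta=1$.

**Definition 2.1.** An *instance* is a triple $(C,\mathcal A,U_0)$ satisfying (2) with $U_0\in\mathbb B$. A *$\rho$-solution* is a point $U\in\mathbb B$ such that
$$f(U)\le f(U_0),\qquad\operatorname{dist}\big(0,\nabla f(U)+N_{\mathbb B}(U)\big)\le\rho.$$
The instance is *interior* if every $U\in\mathbb B$ with $f(U)\le f(U_0)$ satisfies $\|U\|_F^2\le3/4$.

These two conditions are what HALLaR requires of its nonconvex solver [15, eq. (6)]. The first cannot be dropped, since $U=0$ is always stationary. The $O(\rho^{-2})$ bound of [1] holds for all instances, because the proof of [1, Lemma C.1] remains valid with the spectral norm of the gradient in place of its Frobenius norm.

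### 2.2 Statement of the Lower Bound

**Theorem 2.2.** *Let $\bar\lambda>0$. For every sufficiently small $\rho$, there is an interior instance with $s=1$ and $n=O(\log(1/\rho))$ that has the following property. If $W_0=U_0,W_1,\dots,W_l\in\mathbb B$ satisfy*
$$\|W_j-W_{j-1}\|^2\le\bar\lambda\,[f(W_{j-1})-f(W_j)]\qquad(1\le j\le l)\tag{3}$$
*and $W_l$ is a $\rho$-solution, then $l\ge c\rho^{-2}/\log^3(1/\rho)$, where $c>0$ depends only on $\bar\lambda$.*

ADAP-AIPP, with initial stepsize $\lambda_0$ and parameter $\sigma<1/2$, accepts $W_j$ only if
$$\lambda_j[f(W_{j-1})-f(W_j)]\ge(\tfrac12-\sigma)\|W_j-W_{j-1}\|^2,\qquad\lambda_j\le\lambda_0.$$
It therefore satisfies (3) with $\bar\lambda=2\lambda_0/(1-2\sigma)$. Hence the $\rho^{-2}$ terms in [1, Proposition 2.4 and Theorem 2.5(b)] are sharp up to logarithmic factors.

### 2.3 Proof of Theorem 2.2

For an integer $N\ge2$, set $r=1/(2\sqrt{N+1})$ and $\delta=10^{-5}\min\{r^4,1/\bar\lambda\}$. Write points of $\mathbb R^{2N+1}$ as $u=(u_0,z_1,\dots,z_N)\in\mathbb R\times\mathbb C^N$. Let $e(u)$ be the real vector of residuals of the equations
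$$u_0^2=r^2,\qquad|z_k|^2=r^2\quad(k\le N),\qquad u_0z_{k+1}=z_k^2\quad(k<N).$$
Then $e(u)=\mathcal A_0(uu^T)-b$ with $\mathcal A_0^*b=r^2I$. The matrix of $\mathcal A_0$ has absolute row sums at most $3$ and column sums at most $2$, so $\|\mathcal A_0\|^2\le6$. Hence
$$f(u)=\delta u_0\operatorname{Im}z_1+\|e(u)\|^2/12$$
has the form (2) up to a constant. Take $U_0=(r,\dots,r)$, so that $f(U_0)=0$.

**Lemma 2.3.** *If $\|u\|\le1$ and $f(u)\le0$, then:*

*(a) $\|e(u)\|\le r^2/100$, $\|u\|^2\le1/2$ and $f(u)\ge-2\delta r^2$;*

*(b) $\|\nabla f(u)\|\ge0.99\,\delta r2^{-N}|\cos\arg z_1|$.*

*Proof.* (a) Since $|u_0\operatorname{Im}z_1|\le1/2$, we have $\|e(u)\|^2\le6\delta\le10^{-4}r^4$. Thus $u_0^2$ and all $|z_k|^2$ lie in $[0.99r^2,1.01r^2]$, which gives the other two claims.

(b) The rotation $z_k\mapsto\exp(\mathrm i2^{k-1}t)z_k$ preserves $\|e(u)\|$. At $t=0$ its speed is at most $r2^N$, and the derivative of $f$ along it is $\delta u_0\operatorname{Re}z_1$. ∎

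*Proof of Theorem 2.2.* Let $N$ be the largest integer with $\rho\le\delta r2^{-N}/3$. The instance is interior by Lemma 2.3(a), and (3) gives
$$\textstyle\sum_j\|W_j-W_{j-1}\|^2\le2\bar\lambda\delta r^2\le(r/100)^2.\tag{4}$$
So $u_0$ stays positive. Moreover, the arguments $\vartheta_k$ of $z_k$ can be chosen to start at $0$ and to change at step $j$ by at most $2\|W_j-W_{j-1}\|/r\le0.02$.

By Lemma 2.3(a), $\vartheta_{k+1}-2\vartheta_k$ is always within $0.02$ of a multiple of $2\pi$. It starts at $0$ and changes by at most $0.06$ per step, so it stays in $[-0.02,0.02]$. Hence $|\vartheta_N-2^{N-1}\vartheta_1|\le0.02\cdot2^{N-1}$.

At $W_l$, Lemma 2.3(b) gives $|\cos\vartheta_1|<1/2$. Thus $|\vartheta_1|\ge1$ and $|\vartheta_N|\ge2^{N-2}$, and the path has length at least $r2^{N-3}$. The Cauchy-Schwarz inequality and (4) give $l\ge4^N/(128\bar\lambda\delta)$. By the maximality of $N$, we have $2^N=\Omega(\delta r/\rho)$ and $N=O(\log(1/\rho))$. Therefore $l=\Omega(\delta r^2/(\bar\lambda\rho^2))$, which proves the claim. ∎

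## 3 A Lower Bound for All Deterministic Methods

Subsection 3.1 describes the oracle model and states the main result. Subsection 3.2 proves it.

### 3.1 Oracle Model and Main Theorem

As in [1, Section 4.1], the data are accessed through the three routines
$$v\mapsto Cv,\qquad(p,v)\mapsto(\mathcal A^*p)v,\qquad v\mapsto\mathcal A(vv^T).$$
A *deterministic method* receives $\rho$, $U_0$ and the dimensions, and then works in rounds. Each round consists of at most $k_0$ calls, whose arguments may depend arbitrarily on the answers from earlier rounds. The batch size $k_0$ is arbitrary but independent of the dimensions. With $k_0=2s$, two rounds evaluate $f$ and $\nabla f$ at a point.

**Theorem 3.1.** *There are absolute constants $c,c'>0$ such that the following statements hold for all $s\ge1$ and $0<\rho\le c/s^2$:*

*(a) for every $k_0$ and every deterministic method, there is an interior instance with $s$ columns on which the method needs at least*
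$$\frac{(s^2\rho)^{-5/3}}{\log^{c'}(1/(s^2\rho))}$$
*rounds to output a $\rho$-solution;*

*(b) a deterministic method with $k_0=2s$ finds a $\rho$-solution of every interior instance in $O(\rho^{-5/3}\log(1/\rho))$ rounds.*

Three remarks follow. First, (a) covers every deterministic first-order method for $f$, even one whose intermediate points have many more than $s$ columns. Second, the dimension in (a) grows superpolynomially in $1/\rho$, so the statement concerns dimension-free guarantees. Third, (b) is a short consequence of [3], included to show that (a) is sharp. No claim is made about randomized methods, the optimal dependence on $s$, or upper bounds for instances that are not interior.

### 3.2 Proof of Theorem 3.1

The proof starts from a hard polynomial of logarithmic degree, reduces its degree to four, and writes the result in the form (2). The following notion tracks what one round can reveal.

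**Definition 3.2.** Let each coordinate of $x$ have a nonnegative integer *level*, and let $\phi_D(x)=(1,x,x^{\otimes2},\dots,x^{\otimes D})$. A coordinate of $\phi_D(x)$ has the largest level among its factors, and the constant has level $0$. A matrix is *$k$-banded* if it vanishes at all pairs of coordinates whose levels differ by more than $k$. The class $\mathcal P_k(D,M)$ consists of the polynomials $\langle\phi_D(x),H\phi_D(x)\rangle$ with $H$ symmetric, $k$-banded and $\|H\|_2\le M$.

The next result is proved in Appendix A.

**Proposition 3.3.** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large integer $K$, with $D=\lceil3\log_2K\rceil+1$. There exist a polynomial $P\in\mathcal P_1(D,O(1))$, a coordinate $x_*$ of level at least $c_0K^5$, and a point $x^0$ supported on level $0$ with $\|x^0\|\le1/2$ and $P(x^0)=0$, such that every $x$ with $\|x\|\le2$ and $P(x)\le0$ satisfies:*

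*(a) $P(x)\ge-1$ and $\|x\|^2\le1-1/D$;*

*(b) $\|\nabla P(x)\|\ge c_0K^{-3}$ if $x_*=0$.*

**Lemma 3.4.** *There exist $G\in\mathcal P_2(2,D^{O(1)})$, in variables $\xi$ that include $x$, and a point $\xi^0$ supported on levels at most $1$ with $\|\xi^0\|\le1$ and $G(\xi^0)=0$, such that every $\xi$ with $\|\xi\|^2\le1+1/D$ and $G(\xi)\le0$ satisfies:*

*(a) $\|\xi\|^2\le1-1/(2D)$;*

*(b) $\|\nabla G(\xi)\|\ge K^{-3}/D^{O(1)}$ if $x_*=0$.*

*Proof.* Let $H$ represent $P$. Introduce variables $a=(a_0,\dots,a_D)$ and $q$, indexed like $\phi_D(x)$ and with the same levels. Define
$$S_xa=(0,\,xa_0,\,x\otimes a_1,\dots,x\otimes a_{D-1}),\qquad L=I-S_x,\qquad e=(1,0,\dots,0).$$
Then $L^{-1}=\sum_{k\le D}S_x^k$ and $L^{-1}e=\phi_D(x)$. If $\|x\|^2\le1+1/D$, then $\|L^{-1}\|_2\le2(D+1)$.

Set $r_1=La-e$ and $r_2=Ha+L^Tq$. Both vanish at $a(x)=\phi_D(x)$ and $q(x)=-L^{-T}H\phi_D(x)$. With $\delta=(\delta_a,\delta_q)=(a-a(x),q-q(x))$, we have $r_1=L\delta_a$ and $r_2=H\delta_a+L^T\delta_q$. Hence $\|\delta\|\le\Lambda\|(r_1,r_2)\|$ for some $\Lambda=D^{O(1)}$. Define the quartic
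$$G_0(x,a,q)=\langle a,Ha\rangle+2\langle q,r_1\rangle+(\Lambda+\Lambda^2)(\|r_1\|^2+\|r_2\|^2).$$
Its first two terms add up to $P(x)+\langle\delta_a,r_2\rangle+\langle\delta_q,r_1\rangle$. Thus, for fixed $x$, the difference $G_0-P$ is a quadratic form in $\delta$, and
$$G_0-P\ge\|\delta\|^2.\tag{5}$$

Next, $G_0\in\mathcal P_2(2,D^{O(1)})$. Indeed, $S_xa$ lists coordinates of $x\otimes a$ without changing their levels, $I\otimes H$ is $1$-banded, and $H^2$ is $2$-banded. This handles every term of the expansion of $G_0$ except
$$\textstyle\|S_x^Tq\|^2=\sum_{i,j,J}(x_iq_{jJ})(x_jq_{iJ}),$$
where $J$ ranges over multi-indices of length less than $D$. This term is the quadratic form of a level-preserving partial permutation of the coordinates of $x\otimes q$.

Suppose now that $G_0\le0$. By (5) and Proposition 3.3(a), $P(x)\le0$, $\|x\|^2\le1-1/D$ and $\|\delta\|\le1$. In particular, $\|(a,q)\|\le D^{O(1)}$. Euler's identity and (5) give $\|\nabla_{(a,q)}G_0\|\ge2\|\delta\|$. Also, $\nabla P(x)=\nabla_xG_0(x,a(x),q(x))$, and the Hessian of $G_0$ has norm $D^{O(1)}$ at the points involved. Therefore
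$$\|\nabla P(x)\|\le\|\nabla_xG_0\|+D^{O(1)}\|\delta\|\le D^{O(1)}\|\nabla G_0\|.$$
Finally, put $\xi=(x,a/\Lambda',q/\Lambda')$ and $G(\xi)=G_0(x,a,q)$, with $\Lambda'=D^{O(1)}$ large enough to ensure (a). Statement (b) follows from Proposition 3.3(b). Let $\xi^0$ correspond to $(x^0,a(x^0),q(x^0))$. It is supported on levels at most $1$ because $S_{x^0}$ preserves levels. ∎

**Lemma 3.5.** *For every $s\ge1$, there is an instance $(C,\mathcal A,U_0)$ whose rows have levels and include $x_*$, such that:*

*(a) $C$ is diagonal, $U_0$ is supported on levels at most $1$, and $\mathcal A^*\mathcal A$ maps matrices supported on levels at most $k$ to matrices supported on levels at most $k+2$;*

*(b) $f\ge f(U_0)-1/100$ on $\mathbb B$;*

*(c) every $U\in\mathbb B$ with $f(U)\le f(U_0)$ has $\|U\|_F^2\le2/3$, and also $\|\nabla f(U)\|_F\ge K^{-3}/(s^2D^{O(1)})$ if its row $x_*$ vanishes.*

*Proof.* Consider first one column $u=(u_0,u',u'')$, where $u'$ is indexed like $\xi$ and $u_0,u''$ are scalars of level $0$. Let $H'$ represent $G$, and let $\pi(X)$ list the entries of $X$ that equal $(u_0^2,u_0u',u'\otimes u')$ when $X=uu^T$. With $M=(1000D)^2(\|H'\|_2+1)$, define
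$$g_1(X)=\langle\pi(X),H'\pi(X)\rangle+M(X_{00}-\tfrac18)^2+M(\|X\|_F^2-\tfrac12\operatorname{tr}X+\tfrac1{16}).$$
This quadratic is convex because $\|\pi(X)\|\le\|X\|_F$. With $\xi=u'/u_0$,
$$f_1(u):=g_1(uu^T)=u_0^4G(\xi)+M(u_0^2-\tfrac18)^2+M(\|u\|^2-\tfrac14)^2.$$
It vanishes at $u^0=8^{-1/2}(1,\xi^0,(1-\|\xi^0\|^2)^{1/2})$.

Suppose $\|u\|\le1$ and $f_1(u)\le0$. Then $|u_0^2-\frac18|$ and $|\|u\|^2-\frac14|$ are at most $1/(1000D)$, so $\|\xi\|^2+(u''/u_0)^2$ is within $1/(4D)$ of $1$. Since $G(\xi)\le0$, Lemma 3.4(a) gives $(u''/u_0)^2\ge1/(4D)$. The identity
$$u_0^3\nabla G(\xi)=\nabla_{u'}f_1-\frac{\partial f_1}{\partial u''}\,\frac{u'}{u''}$$
and Lemma 3.4(b) then yield
$$\|\nabla f_1(u)\|\ge K^{-3}/D^{O(1)}\quad\text{if }x_*=0.\tag{6}$$

For general $s$, append $s-1$ rows of level $0$ and write $U=[U_1;U_3]$. Let $X_1=U_1U_1^T$, $X_2=U_1U_3^T$ and $X_3=U_3U_3^T$ be the blocks of $X=UU^T$. Let $\Gamma=D^{O(1)}$ bound $|g_1|$, $\|\nabla g_1\|_2$ and the norm of $\nabla^2g_1$ on $\{X\succeq0,\operatorname{tr}X\le1\}$. With $M'=1000s^2\Gamma$, define
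$$g(X)=g_1(X_1)+M'\big(\|X_2\|_F^2+\|X_3-I/(4s)\|_F^2\big),\qquad U_0=\operatorname{diag}\big(u^0,I/(2\sqrt s)\big).$$
Then $g(U_0U_0^T)=0$.

Suppose $U\in\mathbb B$ and $g(UU^T)\le0$. Then $I/(8s)\preceq X_3\preceq3I/(8s)$. Let the unit vector $v$ span $\ker U_3$, and put $u=U_1v$ and $Z=U_1-uv^T$. Then $X_1=uu^T+ZZ^T$ and $X_2=ZU_3^T$, so $M'\|X_2\|_F^2\ge125\Gamma\|Z\|_F^2$. Convexity of $g_1$ gives
$$0\ge f_1(u)+124\Gamma\|Z\|_F^2.$$
Hence $f_1(u)\le0$, $\|Z\|_F^2\le1/124$ and $\|U\|_F^2\le2/3$.

The gradient of $g(UU^T)$ in $U_1$ is $R_1=2\nabla g_1(X_1)U_1+2M'X_2U_3$. It satisfies $R_1\bullet Z\ge2\Gamma\|Z\|_F^2$ and $R_1v=2\nabla g_1(X_1)u$. Therefore
$$\|\nabla f_1(u)\|\le\|R_1\|_F+2\Gamma\|Z\|_F\le2\|R_1\|_F.\tag{7}$$

Finally, let $C$ be the gradient at $0$ of $g/(100M')$, and let $\mathcal A$ be the square root of its Hessian. Then (2) holds, and $f(U)=g(UU^T)/(100M')$ up to a constant. Statement (a) holds because $H'$ is $2$-banded, (b) because $g\ge-\Gamma$, and (c) by (6) and (7). ∎

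*Proof of Theorem 3.1.* (a) Take $K=\lfloor(s^2\rho)^{-1/3}/\log^{c''}(1/(s^2\rho))\rfloor$, with $c''$ an absolute constant so large that the gradient bound in Lemma 3.5(c) exceeds $\rho$. Let the instance of that lemma have order $d$ and $m_0$ constraints. Let $E_k\subseteq\mathbb R^d$ be spanned by the coordinates of level at most $k$, and let $F_k$ be the image under $\mathcal A$ of the symmetric matrices with range in $E_k$. Let $l$ be the largest integer such that $2l+1$ is less than the level of $x_*$. Then $l=\Omega(K^5)$.

Set $n=d+lk_0+s$ and $m=m_0+lk_0$. For isometries $V:\mathbb R^d\to\mathbb R^n$ and $\Omega:\mathbb R^{m_0}\to\mathbb R^m$, consider the instance
$$\tilde C=VCV^T+I-VV^T,\qquad\tilde{\mathcal A}X=\Omega\mathcal A(V^TXV),\qquad\tilde U_0=VU_0.$$
Its objective is $\tilde f(U)=f(V^TU)+\|U-VV^TU\|_F^2$. It is interior by Lemma 3.5(b) and (c).

The isometries are chosen while the method runs. Before round $i$, they are fixed on $E_{2i-1}$ and $F_{2i-1}$. Whenever they are extended, the new orthonormal basis vectors are mapped orthogonally to all vectors submitted so far, which the choice of $n$ and $m$ allows. The arguments in round $i$ then satisfy $V^Tv\in E_{2i-1}$ and $\Omega^Tp\in F_{2i-1}$. Extend $V$ and $\Omega$ to $E_{2i+1}$ and $F_{2i+1}$. By Lemma 3.5(a), this determines all answers in that round.

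If the method outputs $U$ within $l$ rounds, complete $V$ orthogonally to the columns of $U$ as well. Then row $x_*$ of $V^TU$ vanishes. If $U\in\mathbb B$ and $\tilde f(U)\le\tilde f(\tilde U_0)$, then $N_{\mathbb B}(U)=\{0\}$ and
$$\|\nabla\tilde f(U)\|_F\ge\|\nabla f(V^TU)\|_F>\rho.$$
So $U$ is not a $\rho$-solution, which proves (a).

(b) We use the following result of [3, Section 4]. Suppose a function on a Euclidean space has Lipschitz constants $O(1)$ for its first and third derivatives, and initial optimality gap $O(1)$. Then a deterministic method finds a point with gradient norm at most $\rho$, and value at most the initial one, in $O(\rho^{-5/3}\log(1/\rho))$ function and gradient evaluations.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,0.8]$ and $0$ on $[1,\infty)$. The function $\Phi(U)=\chi(\|U\|_F^2)(f(U)-3)$ satisfies these hypotheses, and $f-3<0$ on $\mathbb B$. If $\Phi(U)\le\Phi(U_0)$, then $U\in\mathbb B$ and $f(U)-3\le\Phi(U)\le f(U_0)-3$. Since the instance is interior, $\nabla\Phi(U)=\nabla f(U)$. Applying the method to $\Phi$ proves (b). ∎

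## Appendix A. Proof of Proposition 3.3

Throughout, $K$ is sufficiently large, and
$$R=10^5,\quad\kappa=2\cdot10^5,\quad\nu=10^{-6},\quad\alpha=10^{-7},\quad\mu=10^{-9},\quad\varepsilon=\mu/4,$$
$$\eta=K^{-2},\qquad T=\lfloor\nu/(\kappa\eta)\rfloor.$$

### A.1 Construction of the Polynomial

Fix a polynomial $\psi$, independent of $K$, that is nondecreasing with values in $(0,2]$ on $[-2R,2R]$ and satisfies $\psi(0)\le10^{-16}$ and $\psi(1/2)\ge1$. A Bernstein approximation of a suitable continuous function has these properties. Put $h(t)=\int_0^tu\psi(u)\,du$. On $[-2R,2R]$,
$$0\le h(t)\le t^2,\qquad h(t)\le0.2\ \text{ if }t\le0,\qquad h(t)\ge\tfrac12(t^2-\tfrac14)\ \text{ if }t\ge\tfrac12.\tag{8}$$

Let $\omega\in\mathbb R^{2K}$ equal $0$ in its first $K$ entries and $K^{-1/2}$ in the others. Define the symmetric matrix $B$ by
$$\textstyle\langle d,Bd\rangle=d_1^2+\sum_{l=2}^{2K}(d_l-d_{l-1})^2.$$
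Since $(B^{-1})_{ll'}=\min\{l,l'\}$, we have $B\succeq I/(3K^2)$ and $\gamma:=K^{-2}\langle\omega,B^{-1}\omega\rangle\in[1,2]$.

The variables are $v=(t,y)$. Here $t\in\mathbb R^T$, and each $j<T$ has a *chain* $y_j$ of blocks $y_{jk}\in\mathbb R^{2K}$, $k=1,\dots,2K^2$. Define
$$w_j=h(t_j),\qquad W=\textstyle\sum_jw_j,\qquad o_{j0}=w_j/K,\qquad o_{jk}=\langle\omega,y_{jk}\rangle,\qquad z_{jk}=Ko_{jk},$$
$$d_{jk}=y_{jk}-K^{-1/2}o_{j,k-1}\mathbf 1,\qquad m_j=K^{-2}\textstyle\sum_{k>K^2}z_{jk},\qquad S_j=\frac\gamma2\sum_{k\ge1}\langle d_{jk},Bd_{jk}\rangle.$$
Quantities with indices out of range are zero. Set
$$E_j=S_j+K^{-4}\sum_{k\ge1}\Big(50z_{jk}^4-\tfrac{200}3w_jz_{jk}^3+\tfrac12z_{jk}^2\Big)-\alpha\eta\,w_jt_{j+1}m_j,$$
$$F(v)=\tfrac12(W-1)^2+\tfrac12\sum_{|j-k|\ge2}w_jw_k-\kappa\eta\sum_jjw_j+\tfrac{\mu\eta}2\|t\|^2+\sum_{j<T}E_j.$$

Informally, the weights $w_j$ form a unit mass on about two consecutive indices, and moving this mass forward by one index gains $\kappa\eta$. The mass can enter index $j+1$ only after a signal has crossed the chain $y_j$. That chain is powered by $w_j$, so it returns to zero once the mass has moved on.

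Let $v^0$ be the point whose only nonzero coordinate is $t_1\in[1,2]$ with $h(t_1)=1$. With $v=Rx$ and $x^0=v^0/R$, define
$$P(x)=F(Rx)+\|x\|^{2D}-F(v^0)-\|x^0\|^{2D}.$$
Put $n_0=K^2(K+1)$. Give $t_j$ the level $(j-1)n_0$, and give entry $l$ of $y_{jk}$ the level
$$(j-1)n_0+\min\{(k-1)(K+1)+\min\{l,K+1\},\ n_0\}.$$
The coordinate $x_*=t_T/R$ has level $(T-1)n_0=\Omega(K^5)$.

**Lemma A.1.** $P\in\mathcal P_1(D,O(1))$.

*Proof.* Call a sum $\sum_ic_i\langle e_i,v\rangle\langle V_i,v^{\otimes k}\rangle$ *elementary* if the following hold: $k$ and the $c_i$ are $O(1)$; the families $(e_i)$ and $(V_i)$ are orthonormal; and $e_i$ and $V_i$ are each supported on one level, these two levels differing by at most one. Such a sum is represented by the $1$-banded matrix $\sum_ic_ie_iV_i^T$, of norm $O(1)$. A product of two elementary sums is represented by the Kronecker product of their matrices, which has the same properties.

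Each $o_{jk}$ with $k\ge1$ is a unit linear form on one level, and $m_j$ is a unit linear form on the level of $t_{j+1}$. All monomials of $h$ have degree at least two. Also,
$$\textstyle\sum_{|j-k|\ge2}w_jw_k=W^2-\sum_jw_j^2-2\sum_jw_jw_{j+1}.$$
Expanding $F$ in terms of $t$, $y$, $o$ and $m$ therefore gives a constant, a multiple of $W^2$, and $O(1)$ elementary sums. The summands of the latter are of the types
$$t_j^a,\qquad t_j^at_{j+1}^b,\qquad o_{jk}^a,\qquad t_j^ao_{jk}^3,\qquad t_j^at_{j+1}m_j\qquad(a,b\ge2),$$
together with those of $S_j$, which couple equal or adjacent levels. The coefficients are $O(1)$ because $z=Ko$ and $\kappa\eta T\le\nu$. Finally, $W$ is a sum of $O(1)$ elementary sums, and $\|x\|^{2D}$ is represented by an identity block. ∎

### A.2 Absence of Stationary Points

Fix $x$ with $\|x\|\le2$ and $P(x)\le0$, and write $\bar w_j=w_{j-1}+w_j+w_{j+1}$.

**Lemma A.2.** *Proposition 3.3(a) holds, and $W\le1.01$. Moreover, there is an index $i$ such that*
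$$t_i=\max_jt_j\in[\tfrac12,2],\qquad w_i\ge0.3,\qquad W-\bar w_i\le17\nu.$$

*Proof.* The terms of $\sum_jE_j$ that can be negative are $O(1/K)$ in total, and $F(v^0)+\|x^0\|^{2D}=O(\eta)$. Hence $P(x)\le0$ gives
$$\textstyle(W-1)^2+\sum_jw_j(W-\bar w_j)+2\|x\|^{2D}\le2\nu W+O(1/K).$$
It follows that $W\le2$, so the left side is at most $5\nu$. Thus $|W-1|\le0.003$, $P(x)\ge-1$ and $\|x\|^2\le\exp(-2/D)\le1-1/D$.

Let $w_i$ be the largest weight. Then $W^2-5\nu\le\sum_jw_j\bar w_j\le3w_iW$, so $w_i\ge0.3$ and $W-\bar w_i\le5\nu/0.3$. The claims about $t_i$ follow from (8) and the monotonicity of $h$ on $[0,2R]$. ∎

We have $\nabla P(x)=Rr$, where
$$r=\nabla F(v)+\theta v,\qquad\theta=2D\|x\|^{2D-2}/R^2\ge0.$$
The next three lemmas assume, toward a contradiction, that
$$t_T=0,\qquad\|r\|\le\varepsilon K^{-3}.\tag{9}$$
In particular, $i<T$. In partial derivatives with respect to $w_j$, the weights are treated as variables independent of $t$.

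**Lemma A.3.** *We have $\|y\|^2\le15000$. For all $j$, $|m_j|\le35$ and $|\partial E_j/\partial w_j|\le5\cdot10^4\eta$.*

*Proof.* Let $o_j=(o_{jk})_{k\ge1}$ and $N_j=K^2S_j+\|o_j\|^2+K^{-2}\sum_{k\ge1}z_{jk}^4$. Convexity of $S_j$ gives $\langle\nabla_{y_j}S_j,y_j\rangle\ge S_j-K^{-3}w_j^2$. Moreover, $z^4-wz^3\ge z^4/2-w^4$, $|m_j|\le\|o_j\|$ and $|\alpha t_{j+1}|\le0.01$. Together these give
$$K^2\langle\nabla_{y_j}E_j,y_j\rangle\ge N_j/2-600w_j^2.$$
Since $\theta\ge0$, (9) implies $\langle\nabla_yF,y\rangle\le\varepsilon RK^{-3}$. Summing over $j$ yields $\sum_jN_j\le35^2$, and hence $|m_j|\le35$. The bound $B\succeq I/(3K^2)$ gives $\|y_j\|^2\le12N_j+4w_j^2$, which proves the first claim. Finally,
$$\Big|\frac{\partial E_j}{\partial w_j}\Big|\le2K^{-5/2}\sqrt{N_j}+\tfrac{100}3\eta N_j+0.01\eta|m_j|\le5\cdot10^4\eta.\qquad∎$$

Define
$$q_j=\frac{\partial F}{\partial w_j}=2W-1-\bar w_j-\kappa\eta j+\frac{\partial E_j}{\partial w_j},\qquad A_j=q_j\psi(t_j)+\mu\eta+\theta.$$
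If $r_j$ denotes the $t_j$-component of $r$, then
$$A_jt_j=\alpha\eta\,w_{j-1}m_{j-1}+r_j.\tag{10}$$

**Lemma A.4.** *The following statements hold:*

*(a) $A_{i+1}\le\mu\eta+\theta$, and $A_{i+1}\ge\mu\eta/2$ if $t_{i+1}\le0$;*

*(b) $\|v\|\le R/2$.*

*Proof.* By (10) and Lemma A.3, $|A_i|\le\eta$. Put $\tau_j=\psi(t_j)/\psi(t_i)\in(0,1]$ and $\tilde A_j=A_i+(q_j-q_i)\psi(t_i)$, and recall that $\psi(t_i)\in[1,2]$. Then
$$A_j=\tau_j\tilde A_j+(1-\tau_j)(\mu\eta+\theta),\tag{11}$$
$$\big|(q_j-q_i)-(\bar w_i-\bar w_j)+\kappa\eta(j-i)\big|\le10^5\eta.\tag{12}$$

Suppose first that $|j-i|\ge2$. Then $\bar w_j\le W-w_i$, so Lemma A.2 and (12) give $q_j-q_i\ge1/4$. By (11), $A_j\ge\psi(-2R)/10$, which is a positive absolute constant. Hence (10) yields
$$\textstyle\sum_{|j-i|\ge2}w_j\le\sum_{|j-i|\ge2}t_j^2=O(\eta^2).\tag{13}$$

Next let $j=i-1\ge1$. Since $\bar w_i-\bar w_{i-1}=w_{i+1}-w_{i-2}$, (12) and (13) give $q_{i-1}-q_i\ge3\eta$. By (11), $A_{i-1}\ge\mu\eta$. Now (10) gives $|t_{i-1}|\le1/(4K)+O(\eta^2)\le1/K$, so $w_{i-1}\le\eta$.

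Finally let $j=i+1$. Since $\bar w_i-\bar w_{i+1}=w_{i-1}-w_{i+2}$, we get $q_{i+1}-q_i\in[-4\cdot10^5\eta,-\eta]$. Hence $\tilde A_{i+1}\in[-10^6\eta,0]$. If $t_{i+1}\le0$, then $\tau_{i+1}\le10^{-16}$. Both claims in (a) now follow from (11).

If $t_{i+1}\le0$, then (a) and (10) give $|t_{i+1}|\le7100$. Otherwise $t_{i+1}\le t_i\le2$. Combining this with (13), the bounds on $t_{i-1}$ and $t_i$, and Lemma A.3 proves (b). ∎

By Lemma A.4(b), $\theta\le2DK^{-6}$. Therefore
$$\theta\le\mu\eta/2,\qquad\|\nabla F(v)\|\le2\varepsilon K^{-3}.\tag{14}$$

**Lemma A.5.** $m_i\ge0.15$.

*Proof.* Write $w=w_i$ and $z_k=z_{ik}$, so that $z_0=w$, and put $z_{2K^2+1}=z_{2K^2}$. The vector $\bar\omega=B^{-1}\omega/\langle\omega,B^{-1}\omega\rangle$ has entries in $[0,2K^{-1/2}]$. Consider the direction that equals $\bar\omega$ on $y_{ik}$, equals $K^{-1/2}\mathbf 1-\bar\omega$ on $y_{i,k+1}$ if that block exists, and vanishes elsewhere. Its norm is less than $4$.

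A unit step in this direction increases $o_{ik}$ by one and leaves the other $o_{ik'}$ unchanged. It changes $d_{ik}$ by $\bar\omega$ and $d_{i,k+1}$ by $-\bar\omega$. Since $\gamma B\bar\omega=K^{-2}\omega$ and $\langle\omega,d_{ik}\rangle=o_{ik}-o_{i,k-1}$, the directional derivative of $F$ is
$$K^{-3}\big[3z_k-z_{k-1}-z_{k+1}+200z_k^2(z_k-w)-\alpha wt_{i+1}1_{\{k>K^2\}}\big].$$
By (14) and $|t_{i+1}|\le R/2$, it follows that
$$|3z_k-z_{k-1}-z_{k+1}+200z_k^2(z_k-w)|\le0.01\qquad(1\le k\le2K^2).\tag{15}$$
If the smallest $z_k$ is negative, applying (15) at its index shows that it is at least $-0.01$. Now suppose $z_{k-1}\ge w/2>z_k$ for some $k$. Then (15) gives
$$3z_k-100wz_k^2\ge w/2-0.02\ge0.13,$$
whereas the left side is at most $9/(400w)\le0.075$. By induction, $z_k\ge w/2\ge0.15$ for every $k$. ∎

*Proof of Proposition 3.3.* In view of Lemmas A.1 and A.2, only (b) remains. Assume (9). By (10) and Lemma A.5,
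$$A_{i+1}t_{i+1}\ge0.045\alpha\eta-\varepsilon K^{-3}\ge4\mu\eta.$$
If $t_{i+1}\le0$, the left side is nonpositive by Lemma A.4(a). If $t_{i+1}>0$, it is at most $2(\mu\eta+\theta)\le3\mu\eta$ by Lemma A.4(a) and (14). Both cases are contradictory. Hence $x_*=0$ implies $\|\nabla P(x)\|>R\varepsilon K^{-3}$. ∎

## References

[1] R. D. C. Monteiro, A. Sujanani, D. Cifuentes. A low-rank augmented Lagrangian method for large-scale semidefinite programming based on a hybrid convex-nonconvex approach. arXiv preprint, version of March 15, 2024.

[2] S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[3] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017. arXiv:1705.02766.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.

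[5] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[6] H. Zhang et al. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.

[7] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

[8] G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.* 17, 1979.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[11] F. Jarre. On Nesterov's smooth Chebyshev-Rosenbrock function. *Optim. Methods Softw.* 28, 2013.

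[12] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[13] I. Waldspurger, A. Waters. Rank optimality for the Burer-Monteiro factorization. *SIAM J. Optim.* 30, 2020.

[14] A. A. Ahmadi, G. Hall. On approximate computation of critical points. arXiv:2601.21917, 2026.

[15] J. M. Aguirre, D. Cifuentes, V. Guigues, R. D. C. Monteiro, V. H. Nascimento, A. Sujanani. cuHALLaR: a GPU accelerated low-rank augmented Lagrangian method for large-scale semidefinite programming. arXiv:2505.13719, 2025.
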